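# The Ergodic Rate of Adaptive Terminal Caputo Fractional Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic function, gradient descent with exact line search settles into a zigzag, and the zigzag determines its rate. We ask what the adaptive terminal Caputo fractional gradient descent (AT-CFGD) of Shin, Darbon and Karniadakis settles into. We consider lag one, a Hessian with constant diagonal, and a sufficiently negative parameter $\gamma$. We prove that the rescaled iteration preserves an explicit smooth probability measure, so almost every run is recurrent. Almost every run has an asymptotic rate, and we compute its mean under this measure exactly. In fixed dimension $d\ge4$, with scaled eigenvalues $\lambda_1\le\dots\le\lambda_d$, the mean is of order
$$\sqrt{\lambda_2\lambda_3}\;\frac{1+\log(\lambda_4/\lambda_3)}{1+\log(\lambda_2/\lambda_1)}.$$
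The smallest eigenvalue enters only through a logarithm. If it is the only small eigenvalue, a fixed fraction of the runs has rate at least $c/\log\kappa$, where $\kappa$ is the condition number. In high dimension the rate concentrates at a value determined by one scalar equation.

## 1. Introduction

The long-run behavior of gradient descent (GD) with exact line search is well understood on quadratic functions. The normalized gradients lose all but two spectral components and approach a cycle of period two [2, 6]. The same happens for a whole family of stepsize rules [8, 13]. Yu [16] determined the essential best rate of GD and studied its average rate. In particular, if some eigenvalue lies well inside the spectral interval, almost every run needs order $\kappa$ iterations per digit.

Shin, Darbon and Karniadakis [14] replaced the gradient by a direction built from Caputo derivatives. In their adaptive terminal version, the fractional integrals start at an earlier iterate. Their experiments on quadratics use exact line search and show a much weaker dependence on $\kappa$ than that of GD.

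The existing analyses do not cover this iteration. The error bound in [14, Theorem 3.3] assumes a constant learning rate, and gives convergence provided that a matrix recursion decays. Aggarwal [1] proved linear convergence for a different terminal, guided by the gradient, with general rates no better than those of GD. The later study of AT-CFGD in [15] is experimental. In our setting, a constant learning rate gives the heavy-ball method [11], whose recent exact worst-case theory [10] also assumes constant parameters. Other fast gradient iterations have been observed to be chaotic [4].

We ask what replaces the zigzag for AT-CFGD, and what rate results. The rate $R$ of a run is defined by $f(x^{(k)})-\min f=e^{-Rk+o(k)}$. Under Assumption 2.1 we prove the following.

- The rescaled iteration preserves an explicit probability measure $\nu$. Its null sets correspond exactly to Lebesgue null sets of initial points (Theorem 2.2).
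- Almost every run is recurrent and has a rate. The mean rate under $\nu$ is a ratio of two one-dimensional integrals, for every spectrum and every $d\ge2$ (Theorem 3.1).
- In fixed dimension, the mean rate is governed by the second and third smallest eigenvalues, up to explicit logarithms (Theorem 3.2). With one small eigenvalue, a fixed fraction of the runs has $R\ge c/\log\kappa$ (Theorem 3.3).
- In high dimension, all but a vanishing fraction of the runs have nearly the same rate, which we identify (Theorem 3.4).

For comparison, fix $\lambda_2,\dots,\lambda_d$, not all equal, and let $\lambda_1\to0$. Almost every run of GD with exact line search has rate of order $1/\kappa$ [16]. With any constant learning rate, almost every run of AT-CFGD has rate at most of order $1/\sqrt\kappa$, as for the heavy-ball method. The Caputo direction and the line search together reach $1/\log\kappa$.

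Several ideas are borrowed. Defining rates through the ergodic averages of a rescaled algorithm is the approach of Pronzato, Wynn and Zhigljavsky [12]. Identity (2.4) is an analogue of the Fletcher–Reeves formula [5]. Conditioning a Gaussian by tilting and Fourier inversion is classical in statistical mechanics [3, 9]. To our knowledge, the invariant measure and the rate formulas are new.

Section 2 describes the method and its invariant measure. Section 3 states the rates, and Section 4 gives examples. The appendices contain the proofs.

## 2. Problem Setup and Method

Let $d\ge2$ and
$$f(x)=\tfrac12x^\top Ax+b^\top x,\qquad x\in\mathbb R^d,$$
with $A$ symmetric positive definite. We write $\|v\|_A^2=v^\top Av$.

### 2.1. Adaptive Terminal Caputo Fractional Gradient Descent

Fix $\alpha\in(0,1)$ and $\beta\in\mathbb R$. Let $f_j$ be the restriction of $f$ to the $j$-th coordinate line through $x$. After a change of variables, the scaled Caputo direction of [14] with terminal $c$ has components
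$$(1-\alpha)\int_0^1\big[f_j'(y_\tau)+\beta(x_j-c_j)f_j''(y_\tau)\big](1-\tau)^{-\alpha}\,d\tau,\qquad y_\tau=c_j+\tau(x_j-c_j).$$
Since $f_j'$ is affine, this direction equals
$$\nabla f(x)+\gamma\,\mathrm{diag}(A)(x-c),\qquad \gamma=\beta-\frac{1-\alpha}{2-\alpha}.$$
AT-CFGD with lag one starts from an arbitrary pair $x^{(-1)},x^{(0)}$. At step $k$ it takes $c=x^{(k-1)}$ and minimizes $f$ on the line through $x^{(k)}$ in this direction.

**Assumption 2.1.** All diagonal entries of $A$ equal a number $a$, and $\mu:=-\gamma a\ge\lambda_{\max}(A)/2$.

The first condition holds for least squares with standardized features. It does not restrict the spectrum, since every symmetric matrix is orthogonally similar to one with constant diagonal [7]. The second holds whenever $\gamma\le-d/2$, because $\lambda_{\max}(A)\le da$. For reference, the real-data experiment in [14] has $128$ normalized features, lag one and $\gamma\in[-100,-20]$.

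Dividing $f$ by $\mu$ leaves the iterates unchanged. **From now on Assumption 2.1 holds and $\mu=1$**, so the eigenvalues of $A$ satisfy
$$0<\lambda_1\le\dots\le\lambda_d\le2,\qquad \kappa=\lambda_d/\lambda_1.$$
Put $g^{(k)}=\nabla f(x^{(k)})$, $s^{(k)}=x^{(k)}-x^{(k-1)}$ and $p^{(k)}=s^{(k)}-g^{(k)}$. The method reads
$$s^{(k+1)}=\eta_kp^{(k)},\qquad g^{(k+1)}=g^{(k)}+As^{(k+1)},\qquad \eta_k=-\frac{\langle g^{(k)},p^{(k)}\rangle}{\|p^{(k)}\|_A^2}.\tag{2.1}$$
This recursion commutes with orthogonal changes of coordinates, so we may analyze it in an eigenbasis of $A$.

### 2.2. The Invariant Measure

For $z=(g,s)\in\mathbb R^{2d}$, write $p=s-g$ and define
$$H(z)=\|g\|^2-g^\top As+\|s\|_A^2,\qquad J(z)=\langle g,s\rangle,\qquad \eta(z)=\frac{\|g\|^2}{\|p\|_A^2}.$$
The form $H$ is positive definite by Lemma A.1. For $k\ge1$, the line search places $z_k=(g^{(k)},s^{(k)})$ on the cone $\mathcal C=\{J=0\}$, and therefore $\eta_k=\eta(z_k)$. Define
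$$T(g,s)=\eta^{-1/2}\,(g+\eta Ap,\ \eta p)\qquad(g\ne0,\ p\ne0).\tag{2.2}$$
The map $T$ is positively homogeneous of degree one, and $z_{k+1}=\sqrt{\eta_k}\,T(z_k)$ for $k\ge1$.

Let $\nu$ be the probability measure on $\mathcal C$ given by
$$\int\phi\,d\nu=\text{const}\cdot\int_{\mathbb R^d}\frac{dg}{\|g\|}\int_{g^\perp}\phi(g,s)\,e^{-H(g,s)}\,ds.\tag{2.3}$$
It is the Gaussian law with density proportional to $e^{-H}$, conditioned on $J=0$. The normalizing integral is finite because $d\ge2$.

**Theorem 2.2.**

(i) *The map $T$ preserves $H$, $J$ and Lebesgue measure on $\mathbb R^{2d}$. In particular, $H_k=H(z_k)$ satisfies*
$$H_{k+1}=\eta_kH_k\qquad(k\ge1).\tag{2.4}$$

(ii) *The map $T$ preserves $\nu$.*

(iii) *A Borel set $S\subset\mathcal C$ is $\nu$-null if and only if the initial pairs with $z_1\in S$ form a Lebesgue null set.*

*Proof.* See Appendix B. ∎

The reason is that, up to scale, the line search exchanges the two lengths $\|g\|$ and $\|p\|_A$ while keeping both directions. This exchange preserves volume.

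## 3. Convergence Analysis: Quadratic Functions

Let $F_k=2(f(x^{(k)})-\min f)$ and, when the limit exists,
$$R=-\lim_{k\to\infty}\frac1k\log F_k.$$
Thus $1/R$ is the long-run number of iterations needed to reduce the objective gap by a factor $e$. We regard $R$ as a function of $z_1$, and $\mathbb E$ denotes expectation under $\nu$.

### 3.1. The Exact Mean Rate

Define
$$q_j(t)=4\lambda_j-(\lambda_j-t)^2,\qquad Z(t)=\prod_{j=1}^dq_j(t)^{-1/2}.$$
In a vertical strip around the imaginary axis, every $q_j$ has positive real part. We use principal branches there.

**Theorem 3.1.** *For Lebesgue almost every initial pair, the following hold:*

- *the method never terminates;*
- *the sequence $z_k/\sqrt{H_k}$ returns infinitely often to every neighborhood of $z_1/\sqrt{H_1}$;*
- *the rate $R$ exists.*

*Moreover,*
$$\mathbb E R=\frac{\displaystyle\int_{-\infty}^\infty\log(1+iy)\,Z(iy)\,dy}{\displaystyle\int_{-\infty}^\infty Z(iy)\,dy}.\tag{3.1}$$

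*Proof.* See Appendix C. ∎

Recurrence implies that, for each fixed eigenvector $v$, almost every run has $\limsup_k|\langle g^{(k)},v\rangle|/\|g^{(k)}\|>0$. No spectral component dies out, so the collapse onto two eigenvectors seen for GD does not occur.

### 3.2. Fixed Dimension

The notation $\asymp_d$ means that the ratio of the two sides lies between positive constants depending only on $d$.

**Theorem 3.2.** *For $d\ge4$ and every spectrum in $(0,2]$,*
$$\mathbb ER\ \asymp_d\ \sqrt{\lambda_2\lambda_3}\;\frac{1+\log(\lambda_4/\lambda_3)}{1+\log(\lambda_2/\lambda_1)}.$$

*Proof.* See Appendix D. ∎

When only $\lambda_1$ is small, the mean is of order $1/\log\kappa$. The next result shows that this is not caused by a vanishing fraction of very fast runs.

**Theorem 3.3.** *Fix $d\ge2$ and $\lambda_2,\dots,\lambda_d$. There is $c>0$ such that, for all sufficiently small $\lambda_1$,*
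$$\nu\Big(R\ge\frac{c}{\log\kappa}\Big)\ge c.$$

*Proof.* See Appendix E. ∎

### 3.3. High Dimension

The function $\sum_j\log q_j(t)$ is strictly concave on $[0,\lambda_1+2\sqrt{\lambda_1})$. Its derivative is positive at $0$ and tends to $-\infty$ at the right endpoint. Hence there is a unique $t_*$ in this interval with
$$\sum_{j=1}^d\frac{\lambda_j-t_*}{4\lambda_j-(\lambda_j-t_*)^2}=0.\tag{3.2}$$
Let $\lambda_{\rm har}=d/\sum_j\lambda_j^{-1}$ be the harmonic mean of the eigenvalues.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for $d\ge6$ and every spectrum in $(0,2]$,*
$$\mathbb E\,\big|R-\log(1+t_*)\big|\le C\sqrt{\frac{\log(d/\lambda_1)}{d}}.\tag{3.3}$$
*Furthermore,*
$$\tfrac12\min\{\sqrt{\lambda_1},\lambda_{\rm har}\}\le t_*\le4\min\{\sqrt{\lambda_1},\lambda_{\rm har}\}.\tag{3.4}$$

*Proof.* See Appendix F. ∎

The proof also shows that $1/\eta_k$ concentrates at $1+t_*$. In high dimension the line search therefore selects an almost constant learning rate. By (3.4), this choice gives the accelerated order $\sqrt{\lambda_1}$ exactly when $\lambda_{\rm har}$ is at least of that order.

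**Remark 3.5.** Means and fractions of runs refer to $\nu$, which depends on $A$ and differs from the initial distributions used in [14]. The rates are asymptotic, so they do not predict the finite-horizon curves reported there. We do not claim that $T$ is ergodic. Longer lags and nonconstant diagonals are not covered.

## 4. Examples

### 4.1. Isotropic Hessian

Let $A=\lambda I$ and $r_k=\|s^{(k)}\|_A/\|g^{(k)}\|$. Then $1/\eta_k=\lambda+r_k^2$, and (A.3) below gives
$$F_{k-1}/F_k=1+\lambda r_k^2,\qquad F_k/F_{k+1}=1+\lambda/r_k^2.$$
Thus $r_{k+1}=1/r_k$ and
$$R=\tfrac12\log\big[(1+\lambda r_1^2)(1+\lambda/r_1^2)\big].$$
In particular, $R$ need not be constant.

For $d=2$, Lemma A.2 shows that $r_1$ is the absolute value of a standard Cauchy variable under $\nu$. This gives $\mathbb ER=2\log(1+\sqrt\lambda)$. Formula (3.1) gives the same value by residues, since the only pole of $Z$ in the right half-plane is $\lambda+2\sqrt\lambda$.

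### 4.2. A Few Small Eigenvalues

Fix $d\ge5$. Suppose that $m<d$ eigenvalues are of order $1/\kappa$ and the others are of order one. Theorem 3.2 gives four regimes at the same condition number.

| Number $m$ of small eigenvalues | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Order of $\mathbb ER$ | $1/\log\kappa$ | $1/\sqrt\kappa$ | $(\log\kappa)/\kappa$ | $1/\kappa$ |

### 4.3. Many Eigenvalues

Fix a large $\kappa$ and let $d\to\infty$. If the eigenvalues are equally spaced in $[1/\kappa,1]$, then $\lambda_{\rm har}\to(1-1/\kappa)/\log\kappa$. By Theorem 3.4, $R$ is of order $1/\sqrt\kappa$ with probability tending to one. If instead half of the eigenvalues lie in $[1/\kappa,2/\kappa]$, then $R$ is of order $1/\kappa$ with probability tending to one.

## Appendix A. Basic Calculations

For $g\neq0$, put
$$F=g^\top A^{-1}g,\qquad \theta=\frac{\|g\|^2}{F}\in[\lambda_1,\lambda_d],\qquad X=\log\Big(1+\theta\,\frac{\|s\|_A^2}{\|g\|^2}\Big).$$
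A subscript $k$ denotes evaluation at $z_k$. This agrees with the earlier definition of $F_k$.

**Lemma A.1.** *We have*
$$\tfrac14(\|g\|^2+\|s\|_A^2)\le H\le2(\|g\|^2+\|s\|_A^2).\tag{A.1}$$
*Along a nonterminating run, for $k\ge1$,*
$$\tfrac18\lambda_1F_{k-1}\le H_k\le4F_{k-1},\tag{A.2}$$
$$X_k=\log(F_{k-1}/F_k),\qquad X_{k+1}=-\log(1-\eta_k\theta_k),\tag{A.3}$$
$$\eta_kH_k\le\tfrac32(F_{k-1}-F_{k+1}).\tag{A.4}$$

*Proof.* The bound $|g^\top As|\le\sqrt2\,\|g\|\|s\|_A$ gives (A.1). Since $g^{(k)}\perp s^{(k)}$,
$$F_{k-1}=F_k+\|s^{(k)}\|_A^2,\qquad \|s^{(k+1)}\|_A^2=\eta_k\|g^{(k)}\|^2.$$
These identities give (A.3). With (A.1) and $\lambda_1F\le\|g\|^2\le2F$, they also give (A.2). Finally, $H=\|g\|^2+p^\top As$, so
$$\eta_kH_k=\|s^{(k+1)}\|_A^2+\langle s^{(k+1)},As^{(k)}\rangle\le\tfrac32\big(\|s^{(k+1)}\|_A^2+\|s^{(k)}\|_A^2\big).$$
This is (A.4). ∎

Define
$$\Psi(g)=\|g\|^2-\tfrac14\|g\|_A^2+\tfrac14\theta\|g\|^2,\qquad m_\pm=\tfrac12\big(\pm A^{1/2}-\theta A^{-1/2}\big)g,\qquad \zeta=A^{1/2}s-m_+ .$$
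Then $A^{1/2}p=m_-+\zeta$. Expanding the squares and using $\theta F=\|g\|^2$, we obtain
$$\|m_+\|^2=\|g\|^2-\Psi,\qquad \|m_-\|^2=(1+\theta)\|g\|^2-\Psi,\qquad \tfrac12\|g\|^2\le\Psi\le\|g\|^2.\tag{A.5}$$
The upper bound on $\Psi$ follows from the first identity, and the lower bound from $\lambda_d\le2$.

**Lemma A.2.** *Under $\nu$:*

(i) *The vector $g$ has density proportional to $F^{-1/2}e^{-\Psi}$.*

(ii) *Given $g$, the vector $\zeta$ is a centered Gaussian on $(A^{-1/2}g)^\perp$, with variance $1/2$ in each direction.*

(iii) *The variables $u=g/\|g\|$, $\Psi(g)$ and $\|\zeta\|^2$ are independent. The last two have the Gamma law with shape $(d-1)/2$ and scale one. The density of $u$ on the unit sphere is proportional to $\theta(u)^{1/2}\Psi(u)^{-(d-1)/2}$.*

*Proof.* With $y=A^{1/2}s$,
$$J=\langle A^{-1/2}g,y\rangle,\qquad H=\|g\|^2-\tfrac14\|g\|_A^2+\|y-\tfrac12A^{1/2}g\|^2.$$
The orthogonal projection of $\frac12A^{1/2}g$ onto the hyperplane $J=0$ is $m_+$. Its normal part has squared length $\theta\|g\|^2/4$. Hence $H=\Psi+\|\zeta\|^2$ on $\mathcal C$.

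In these coordinates, the measure $\|g\|^{-1}ds$ on $g^\perp$ is a constant multiple of $\|A^{-1/2}g\|^{-1}d\zeta=F^{-1/2}d\zeta$. This proves (i) and (ii). In polar coordinates $g=ru$, the law in (i) is proportional to $\theta(u)^{1/2}r^{d-2}e^{-r^2\Psi(u)}\,dr\,du$, which gives (iii). ∎

In particular,
$$\mathbb E\Psi^{-1}=\frac2{d-3}\quad(d\ge4),\qquad \mathbb E\Psi^{-2}=\frac4{(d-3)(d-5)}\quad(d\ge6).\tag{A.6}$$

## Appendix B. Proof of Theorem 2.2

(i) We factor $T$ into three maps:
$$(g,s)\mapsto(g,p)\mapsto(\tilde g,\tilde p)=(\eta^{-1/2}g,\eta^{1/2}p)\mapsto(\tilde g+A\tilde p,\tilde p).$$
The first and last are linear shears. For the middle one, write $g=r\omega$ and $A^{1/2}p=r'\omega'$ with unit vectors $\omega,\omega'$. Then $\eta=(r/r')^2$, so the map exchanges $r$ and $r'$. It therefore preserves the volume element $(rr')^{d-1}dr\,dr'\,d\omega\,d\omega'$. Thus $T$ is a volume-preserving diffeomorphism from $\{g\ne0,\ s\ne g\}$ onto $\{s\neq0,\ g\ne As\}$.

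Direct substitution gives
$$H(z)=\|g\|^2+g^\top Ap+\|p\|_A^2,\qquad H(Tz)=\|\tilde g\|^2+\tilde g^\top A\tilde p+\|\tilde p\|_A^2,$$
$$J(z)=\langle g,p\rangle+\|g\|^2,\qquad J(Tz)=\langle\tilde g,\tilde p\rangle+\|\tilde p\|_A^2.$$
The middle map preserves every bilinear expression in $(g,p)$ and exchanges $\|g\|$ with $\|p\|_A$. Hence $T$ preserves $H$ and $J$. Identity (2.4) follows from $z_{k+1}=\sqrt{\eta_k}\,T(z_k)$.

(ii) Let $\sigma$ be surface measure on $\mathcal C\setminus\{0\}$ divided by $\|\nabla J\|$. For continuous $\phi$ with compact support away from the origin,
$$\int\phi\,d\sigma=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_{|J|<\epsilon}\phi\,dz.$$
Integrating first in $s$ shows that $\nu$ is proportional to $e^{-H}\sigma$. By (i), the right side is unchanged when $\phi$ is replaced by $\phi\circ T$, for $\phi$ compactly supported in the range of $T$.

The parts of $\mathcal C$ outside the domain and the range of $T$ are $\{g=0\}$ and $\{s=0\}$. They have dimension $d<2d-1$, so they are $\sigma$-null. Thus $T$ preserves $\sigma$, and hence $\nu$.

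(iii) The initial pair and $(g^{(0)},p^{(0)})$ are related by an invertible affine map. Discard the null set where $\langle g^{(0)},p^{(0)}\rangle=0$. On the rest, $(g^{(0)},p^{(0)})\mapsto(z_1,\eta_0)$ is a diffeomorphism onto $(\mathcal C\cap\{s\ne0\})\times(\mathbb R\setminus\{0\})$. Its inverse is
$$((g,s),\eta_0)\mapsto(g-As,\ s/\eta_0).$$
Since $\nu$ is equivalent to surface measure, Fubini's theorem proves the claim. ∎

## Appendix C. Proof of Theorem 3.1

The formula rests on the following identity, which holds in every dimension $d\ge1$.

**Lemma C.1.** *For $t$ in a vertical strip around the imaginary axis,*
$$\int_{\mathbb R^{2d}}e^{-H-tJ}dz=(2\pi)^dZ(t),\qquad \int_{\mathbb R^{2d}}\log\eta\;e^{-H-tJ}dz=-(2\pi)^d\log(1+t)\,Z(t).$$

*Proof.* Take $t$ real and small, so that $H+tJ$ is positive definite. In an eigenbasis,
$$H+tJ=\sum_j\big(g_j^2-(\lambda_j-t)g_js_j+\lambda_js_j^2\big).$$
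The $j$-th form has determinant $q_j(t)/4$. This gives the first identity.

For the second, write $\sqrt{1+t}\,g=r\omega$ and $A^{1/2}p=r'\omega'$. Then
$$H+tJ=r^2+r'^2+g^\top(A+tI)p.$$
The last term is $rr'$ times a function of $(\omega,\omega')$. Exchanging $r$ and $r'$ therefore preserves the measure $e^{-H-tJ}dz$. The exchange reverses the sign of $\log((1+t)\eta)=2\log(r/r')$, so this integrable function has integral zero.

Both sides of each identity are analytic in a sufficiently narrow strip, so the identities extend to it. ∎

*Proof of Theorem 3.1.* For $\phi=1$ or $\phi=\log\eta$, set
$$\rho_\phi(v)=\int_{\mathbb R^d}\frac{dg}{\|g\|}\int_{g^\perp}(\phi\,e^{-H})\Big(g,\ w+\frac{v\,g}{\|g\|^2}\Big)\,dw .$$
This is the density of the image of $\phi e^{-H}dz$ under $J$. At the point displayed, $\|w\|\le\|p\|\le\|g\|+\|s\|$. Hence, uniformly in $v$,
$$|\phi|\,e^{-H}\le C\big(1+|\log\|g\||+|\log\|w\||\big)\,e^{-c(\|g\|^2+\|w\|^2)},$$
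with positive constants depending on $A$. The bound is integrable against $\|g\|^{-1}dg\,dw$. So $\rho_\phi$ is continuous, $\log\eta\in L^1(\nu)$, and $\mathbb E\log\eta=\rho_{\log\eta}(0)/\rho_1(0)$.

Lemma C.1 with $t=iy$ gives the Fourier transforms of the two densities. Both are integrable, since $|Z(iy)|=O(|y|^{-d})$. Fourier inversion at $v=0$ shows that $-\mathbb E\log\eta$ equals the right side of (3.1).

By Theorem 2.2(ii), $\nu$-almost every orbit of $T$ avoids $\{g=0\}$ forever. Also, $z_k/\sqrt{H_k}=T^{k-1}z_1/\sqrt{H_1}$, so Poincaré's theorem gives recurrence. By (A.2) and (2.4),
$$\log F_k=\sum_{j=1}^k\log\eta(T^{j-1}z_1)+O(1).$$
Let $\mathcal I$ be the $\sigma$-algebra of $T$-invariant sets. Birkhoff's theorem, applied to $\log\eta$ and, through (A.3), to the nonnegative function $X$, gives almost surely
$$R=\mathbb E[-\log\eta\mid\mathcal I]=\mathbb E[X\mid\mathcal I]=\mathbb E[X\circ T\mid\mathcal I].\tag{C.1}$$
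Taking expectations proves (3.1). Theorem 2.2(iii) transfers the almost sure statements to initial pairs. ∎

## Appendix D. Proof of Theorem 3.2

*Step 1: reduction to the sphere.* We use Lemma A.2. By $\log(1+x)\le x$, (A.5) and (A.6),
$$\mathbb E[X\mid u]\le\theta\;\mathbb E\Big[\frac{\|m_+\|^2+(d-1)/2}{\|g\|^2}\,\Big|\,u\Big]\le\theta\Big(\frac12+\frac{d-1}{d-3}\Big)\le\frac72\,\theta .$$
Given $u$, the event $\{\langle m_+,\zeta\rangle\ge0,\ \|\zeta\|^2\ge\Psi\}$ has probability at least $1/4$. On it,
$$\|s\|_A^2\ge\|m_+\|^2+\Psi=\|g\|^2,$$
so $X\ge\log(1+\theta)\ge\theta/2$. Hence (C.1) gives $\frac18\mathbb E\theta\le\mathbb ER\le\frac72\mathbb E\theta$.

On the unit sphere, $1/2\le\Psi\le1$. Lemma A.2(iii) therefore yields
$$\mathbb ER\asymp_d\frac{I_3}{I_1},\qquad I_n=\int_{S^{d-1}}\theta(u)^{n/2}\,du .$$

*Step 2: the spherical integrals.* Let $1\le n<d$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. By polar coordinates, $I_n$ is the mean of $(\xi^\top A^{-1}\xi)^{-n/2}$ times a positive constant depending only on $n$ and $d$.

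The ellipsoid $\{\xi^\top A^{-1}\xi\le1/\tau\}$ contains the box with half-sides $\sqrt{\lambda_j/(d\tau)}$. It is contained in the box with half-sides $\sqrt{\lambda_j/\tau}$. Its probability is therefore $\asymp_d\prod_j\min\{1,\sqrt{\lambda_j/\tau}\}$, and
$$I_n\asymp_d\int_0^\infty\Phi(\tau)\,\frac{d\tau}\tau,\qquad \Phi(\tau)=\tau^{n/2}\prod_{j=1}^d\min\{1,\sqrt{\lambda_j/\tau}\}.$$
On $[\lambda_n,\lambda_{n+1}]$, the function $\Phi$ equals $\sqrt{\lambda_1\cdots\lambda_n}$. The slope of $\log\Phi$ against $\log\tau$ lies in $[1/2,d/2]$ to the left of this interval, and in $[-d/2,-1/2]$ to the right. Consequently,
$$I_n\asymp_d\sqrt{\lambda_1\cdots\lambda_n}\,\big(1+\log(\lambda_{n+1}/\lambda_n)\big).$$
Taking $n=3$ and $n=1$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3.3

We work in an eigenbasis. A hat marks a quantity computed from coordinates $2,\dots,d$ alone. Constants may depend on $d,\lambda_2,\dots,\lambda_d$, but not on $\lambda_1$. On $\mathcal C$ define
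$$\delta=-\frac{g_1s_1}{H}=\frac{\hat J}{H},\qquad B=\frac{\lambda_1s_1^2}{H}.$$
By (A.1), $|\delta|\le C$ and $0\le B\le4$. Let $Y=\mathbb E[\delta\log\eta\mid\mathcal I]$, which is almost surely the time average of $\delta_k\log\eta_k$. We bound $Y$ in terms of $R$, and then show that $Y$ is often not small.

*Step 1: a bound along each run.* We have $BF/H=\delta^2+B\hat F/H\le C$, and so $B\le C\min\{1,H/F\}$. By (2.4), (A.3) and (A.4),
$$B_{k+1}\le C\min\Big\{1,\frac{F_{k-1}}{F_{k+1}}-1\Big\}\le C(X_k+X_{k+1}).$$
Multiplying the first coordinates of the two vectors in (2.2) gives
$$\delta\circ T-\delta=\frac{g_1^2}{H}-B\circ T\ge-B\circ T.$$
Since $\delta$ is bounded, its total increase and total decrease differ by a bounded amount. Therefore
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n|\delta_{k+1}-\delta_k|\le CR.$$

Put $\ell_k=\log(H_k/F_{k-1})$. Then $|\ell_k|\le\log(8/\lambda_1)$ by (A.2), and $\log\eta_k=\ell_{k+1}-\ell_k-X_k$. Summing $\delta_k(\ell_{k+1}-\ell_k)$ by parts, we obtain almost surely
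$$|Y|\le CR\log(8/\lambda_1).\tag{E.1}$$

*Step 2: the limit of $\nu$.* Eliminate $s_1=-\hat J/g_1$. Under $\nu$, the pair $(\hat z,g_1)$ has density proportional to
$$e^{-\hat H-\lambda_1\hat J}\;\frac{\exp(-g_1^2-h/g_1^2)}{|g_1|},\qquad h=\lambda_1\hat J^2.$$
The integral of the second factor over $g_1$ is
$$\int_0^\infty e^{-y-h/y}\,\frac{dy}y=\max\{\log(1/h),0\}+O(1),$$
uniformly in $h>0$. If either $g_1^2$ or $\lambda_1s_1^2=h/g_1^2$ is inserted as a factor, the integral is at most one.

Divide by $\log(1/\lambda_1)$ and let $\lambda_1\to0$. Dominated convergence gives three facts.

- The density of $\hat z$ converges almost everywhere to the Gaussian density proportional to $e^{-\hat H}$.
- For small $\lambda_1$, this density is at most $C(1+|\log|\hat J||)e^{-\hat H/2}$.
- We have $\mathbb E(g_1^2+\lambda_1s_1^2)\to0$.

It follows that $(\delta,\eta)$ converges in law to $(\hat J/\hat H,\hat\eta)$ under that Gaussian. Moreover,
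$$\|\hat g\|^2\le\|g\|^2\le4H,\qquad \|\hat p\|_{\hat A}^2\le\|p\|_A^2\le16H,$$
and $H=\Psi+\|\zeta\|^2$ has the Gamma law with shape $d-1$. Together with the density bound, this shows that $\mathbb E(\log\eta)^2\le C$.

*Step 3: conclusion.* Differentiate the second identity of Lemma C.1 at $t=0$, in dimension $d-1$. This shows that the Gaussian mean of $\hat J\log\hat\eta$ is one.

Under the Gaussian, $\hat H$ has mean $d-1$ and is independent of all functions that are homogeneous of degree zero. So $(\hat J/\hat H)\log\hat\eta$ has mean $1/(d-1)$. By Step 2 and uniform integrability,
$$\mathbb EY=\mathbb E[\delta\log\eta]\to\frac1{d-1},\qquad \mathbb EY^2\le C.$$
For small $\lambda_1$, the Cauchy–Schwarz inequality now gives
$$\frac1{2d}\le\mathbb EY\le\frac1{4d}+\sqrt{C\,\nu\big(Y\ge\tfrac1{4d}\big)}.$$
Thus $Y\ge1/(4d)$ on a set of measure bounded away from zero. On this set, (E.1) gives $R\ge c/\log\kappa$. ∎

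## Appendix F. Proof of Theorem 3.4

All constants in this appendix are absolute. Write $q_j=q_j(t_*)$ and $w_j=2(\lambda_j-t_*)/q_j$. Equation (3.2) says that $\sum_jw_j=0$, or equivalently
$$t_*=\frac{\sum_j\lambda_j/q_j}{\sum_j1/q_j}\in[\lambda_1,\lambda_d].\tag{F.1}$$

*Step 1: the size of $t_*$.* If $\lambda_j\ge t_*$, then $q_j\ge4\lambda_j-\lambda_j^2\ge2\lambda_j$, so $w_j\le1$. Since the $w_j$ sum to zero, $|w_j|\le d$ for every $j$ and $\sum_j|w_j|\le2d$. Also,
$$\frac{4\lambda_j}{q_j}=1+\tfrac12|w_j|\,|\lambda_j-t_*|\le1+|w_j|,\qquad\text{so}\qquad \sum_j\frac{\lambda_j}{q_j}\le\frac{3d}4.\tag{F.2}$$
With $q_j\le4\lambda_j$, (F.1) and (F.2) give $t_*\le3\lambda_{\rm har}$. We also have $t_*<\lambda_1+2\sqrt{\lambda_1}\le4\sqrt{\lambda_1}$.

For the lower bound, suppose that $t_*\le\sqrt{\lambda_1}$. Then $(\lambda_j-t_*)^2\le\max\{\lambda_j^2,t_*^2\}\le2\lambda_j$, so $2\lambda_j\le q_j\le4\lambda_j$. Now (F.1) gives $t_*\ge\lambda_{\rm har}/2$. This proves (3.4).

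*Step 2: the learning rate.* Put $\varepsilon=1/\eta-1-\theta$. Since $A^{1/2}p=m_-+\zeta$, (A.5) gives
$$\varepsilon=\frac{\|\zeta\|^2-\Psi+2\langle m_-,\zeta\rangle}{\|g\|^2}.$$
By Lemma A.2, $\|\zeta\|^2-\Psi$ has second moment $d-1$. Given $g$, the second moment of $2\langle m_-,\zeta\rangle$ is at most $2\|m_-\|^2\le6\|g\|^2$. Using $\|g\|^2\ge\Psi$ and (A.6),
$$\mathbb E|\varepsilon|\le\sqrt{(d-1)\,\mathbb E\Psi^{-2}}+\sqrt{6\,\mathbb E\Psi^{-1}}\le C/\sqrt d.$$

Almost surely $\eta\theta<1$, so $1+\varepsilon>0$. By (A.3),
$$-\log\eta\le\log(1+\theta)+|\varepsilon|,\qquad X\circ T=\log\Big(1+\frac{\theta}{1+\varepsilon}\Big)\ge\log(1+\theta)-|\varepsilon|.$$
By (C.1), both left sides have conditional expectation $R$. Hence
$$\mathbb E|R-\log(1+t_*)|\le C/\sqrt d+\mathbb E|\theta-t_*|.\tag{F.3}$$

*Step 3: a change of measure.* Expanding the definition of $\Psi$ gives
$$\Psi=\sum_j\frac{q_j}{4\lambda_j}\,g_j^2+W,\qquad W=\tfrac14F(\theta-t_*)^2.$$
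Let $\mathbb P_*$ and $\mathbb E_*$ refer to $g_j=\sqrt{2\lambda_j/q_j}\;\xi_j$, where the $\xi_j$ are independent standard Gaussians. Lemma A.2(i) and Jensen's inequality give
$$\mathbb EW\le\log\mathbb Ee^W=\log\frac{\mathbb E_*F^{-1/2}}{\mathbb E_*[F^{-1/2}e^{-W}]}.\tag{F.4}$$
Here $F=\sum_j2\xi_j^2/q_j\ge\|\xi\|^2/4$, so the numerator is at most $C$. By (F.2), $\mathbb E_*F\le3d/(2\lambda_1)$.

*Step 4: the denominator.* Set
$$Q=\|g\|^2-t_*F=\sum_jw_j\xi_j^2,\qquad V=Q/\|\xi\|.$$
Then $W=Q^2/(4F)\le V^2$. Since $|w_j|\le d$, the function $V$ of $\xi$ is $3d$-Lipschitz.

The variable $Q$ is centered, with second cumulant $2\sum w_j^2$ and fourth cumulant $48\sum w_j^4$. So $\mathbb E_*Q^4\le15(\mathbb E_*Q^2)^2$, and Hölder's inequality gives $(\mathbb E_*|Q|)^2\ge\mathbb E_*Q^2/15$. The positive and negative parts of $Q$ each have mean $\mathbb E_*|Q|/2$. By Cauchy–Schwarz, both $\mathbb P_*(V\ge0)$ and $\mathbb P_*(V\le0)$ are at least $1/60$. This is also true if $Q\equiv0$.

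We claim that
$$\mathbb P_*(|V|\le1)\ge c_1/d^2\tag{F.5}$$
for an absolute constant $c_1>0$. This is clear if $\mathbb P_*(0\le V\le1)\ge1/120$. Otherwise $\chi=\min\{\max\{V,0\},1\}$ equals $0$ with probability at least $1/60$, and equals $1$ with probability at least $1/120$. The Gaussian Poincaré inequality $\operatorname{Var}_*\chi\le\mathbb E_*\|\nabla_\xi\chi\|^2$ then gives
$$\frac1{7200}\le\operatorname{Var}_*\chi\le9d^2\,\mathbb P_*(0<V<1).$$
This proves (F.5).

By Markov's inequality, $F>3d^3/(c_1\lambda_1)$ has $\mathbb P_*$-probability at most $c_1/(2d^2)$. So, with probability at least $c_1/(2d^2)$, both $W\le1$ and $F\le3d^3/(c_1\lambda_1)$ hold. The denominator in (F.4) is therefore at least $c\sqrt{\lambda_1}\,d^{-7/2}$, and
$$\mathbb EW\le C\log(d/\lambda_1).$$

Finally, $F\ge\|g\|^2/2\ge\Psi/2$. By Cauchy–Schwarz and (A.6),
$$\mathbb E|\theta-t_*|=2\,\mathbb E\sqrt{W/F}\le2\sqrt{\mathbb EW\cdot\frac4{d-3}}\le C\sqrt{\frac{\log(d/\lambda_1)}d}.$$
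Substituting this into (F.3) proves (3.3). ∎
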